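# Latent Curvature and the High-Frequency Limit of Fourier-Enhanced Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier-enhanced features are random Fourier features with frozen Gaussian frequencies, applied to the last hidden layer of a network. They are usually explained through their limiting kernel, which at large bandwidth records only how the hidden layers stretch the domain. We show that it also matters how they bend it. For every analytic latent embedding whose image is not flat, we find the exact high-frequency limit of the damped least-squares error, in any fixed dimension $n$. For plane-wave targets the convergence is uniform in the hidden weights, so it covers networks trained on the same frequencies. As the damping vanishes, the error tends to zero exactly on a region of phase space given by a variational problem. In one dimension this region is determined by a convex body, and it disappears abruptly at a critical bandwidth. Finally, Gaussian Fourier features of the raw input need at least $(\pi e/2)^{n/2}\approx2.07^n$ times the Nyquist number of coefficients to resolve a frequency band. Two suitable tanh layers reduce this factor to $1+\varepsilon$.

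## 1. Introduction

Physics-informed neural networks (PINNs) solve partial differential equations (PDEs) by minimizing a residual [1]. Oscillatory solutions are difficult for them because of spectral bias [2], and a common remedy is to pass the input through random Fourier features [3, 4]. The IFeF-PINN and FALM-PINN methods of Wu et al. [5, 6] place these features after the hidden layers. An upper-level problem trains the latent map, and a lower-level problem fits the $2D$ output coefficients by damped least squares.

Wu et al. interpret this basis through a Gaussian kernel on the latent space, obtained as $D\to\infty$ [6, Lemma 1]. Their experiments show that the bandwidth $\sigma$ must grow with the frequency of the solution. For large $\sigma$, however, the kernel is concentrated near the diagonal and sees only local distances. It cannot distinguish a segment from a circular arc of the same length. This suggests a question: *with finitely many features, does bending the domain in latent space change which frequencies can be resolved?*

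One line of earlier work bounds the number of features needed. Bach [7] and Avron et al. [8] use leverage scores. Ming and Yu [9, 10] prove spectral convergence of the random feature method, and Chen et al. [11] give upper and lower bounds for PDE residuals. These results determine the number of features up to constant or logarithmic factors. Kernel approximation has also been studied on manifolds [12], and uniformly over hidden weights at fixed bandwidth [13].

A second line computes exact limits. Louart et al. [14] and Liao et al. [15] let the input dimension grow. Jacot et al. [16] and Defilippis et al. [17] obtain formulas with a scalar effective ridge, assuming Gaussian or concentrated features. Such formulas depend only on the kernel, and Wen et al. [18] identify high-dimensional settings in which Gaussian equivalence fails. In fixed dimension, Fourier features of the raw input lead to random Vandermonde matrices, which have their own limit laws [19]. To our knowledge, no exact result is known for a curved latent map.

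We make three contributions, all in the regime $2D/\sigma^n\to\alpha$.

1. We determine the limit of the lower-level error for every curved latent map (Theorem 1), and show that it holds uniformly in the hidden weights (Theorem 2). The formula is not a function of the local kernel, and it fails for flat maps.
2. We identify the resolved frequencies for all subexponentially small dampings (Theorem 3), and describe them by a convex body when $n=1$ (Theorem 4).
3. We show that tanh latent maps bring Gaussian frequencies arbitrarily close to the Nyquist rate, which affine maps miss by a factor exponential in $n$ (Theorem 5).

Section 2 fixes the setting. Section 3 derives the limit, Section 4 applies it to particular latent maps, and Section 5 discusses what remains open. Appendix A works out the half circle.

## 2. Background

### 2.1. Fourier-enhanced features

Let $\Omega\subset\mathbb R^n$ be a bounded open set whose boundary has measure zero. Let $z:\mathbb R^n\to\mathbb R^p$ be the latent map, and let $b_1,\dots,b_D$ be independent samples from the standard Gaussian measure $\mu$ on $\mathbb R^p$. The trial functions of [5, 6] are

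$$u_\beta(x)=\frac1{\sqrt D}\sum_{j=1}^D\Big[\beta_j\cos\big(2\pi\sigma b_j\cdot z(x)\big)+\beta_{D+j}\sin\big(2\pi\sigma b_j\cdot z(x)\big)\Big].$$

All limits are taken as $\sigma\to\infty$ with $2D/\sigma^n\to\alpha\in(0,\infty)$.

**Assumption 1 (Curved embedding).**

- (a) $z$ extends holomorphically, with bounded derivative, to a strip around $\mathbb R^n$.
- (b) On $\overline\Omega$, $z$ is injective and its Jacobian has rank $n$.
- (c) $p>n$, and $1,z_1,\dots,z_p$ are linearly independent.

Translating $z$ only rotates each pair of coefficients, and $\mu$ is rotation invariant. We may therefore replace $\mathbb R^p$ by the affine hull of $z(\Omega)$. After this reduction, (c) says only that $z(\Omega)$ lies in no $n$-dimensional affine subspace.

Every tanh network satisfies (a). If the widths are nondecreasing, starting from the input, and $p>n$, then almost all weights also give (b) and (c). Indeed, injective weight matrices give (b), and the Gram determinant of the functions in (c) is a nonzero analytic function of the weights.

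### 2.2. The damped least-squares problem

Let $\mathscr L=\sum_{|\nu|\le k}c^\sigma_\nu(x)(2\pi\sigma)^{-|\nu|}\partial^\nu$ have real coefficients with $c^\sigma_\nu\to c_\nu$ in $C^1(\overline\Omega)$. Put

$$P(x,\xi)=\sum_\nu c_\nu(x)(i\xi)^\nu,\qquad w=|P|^2,$$

and assume $w>0$ almost everywhere. Examples are the identity and the Helmholtz operator $(2\pi\sigma)^{-2}\Delta+c(x)$.

The Levenberg–Marquardt subproblem at $\beta=0$ for the interior residual, with damping $\gamma$, has the value

$$\mathcal E_\tau(f)=\min_\beta\ \|\mathscr Lu_\beta-f\|^2+\frac\gamma2|\beta|^2,\qquad \tau=\gamma D .$$

Here $\|\cdot\|$ is the $L^2(\Omega)$ norm. We allow complex $f$ and $\beta$, which amounts to fitting real and imaginary parts separately. Collocation and boundary rows are treated in Remark 2.

Write $e_b=e^{2\pi i\sigma b\cdot z}$, $v_b=\mathscr Le_b$, and $V_b=[v_b,v_{-b}]:\mathbb C^2\to L^2(\Omega)$. The normal equations give

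$$\mathcal E_\tau(f)=\langle f,Q_\tau f\rangle,\qquad Q_\tau=\tau(\tau+S)^{-1},\qquad S=\sum_{j=1}^DV_{b_j}V_{b_j}^*. \tag{1}$$

By the chain rule,

$$v_b=\sum_{|\kappa|\le k}b^\kappa P^\sigma_\kappa\, e_b, \tag{2}$$

where the functions $P_\kappa^\sigma$ converge in $C^1(\overline\Omega)$ to the coefficients of the polynomial $b\mapsto P(x,L_xb)$, and $L_xb=\nabla(b\cdot z)(x)$.

### 2.3. Phase space

Near $x$, the feature $e_b$ has frequency $\sigma L_xb$. It therefore occupies the points $\iota(x,b)=(x,L_xb)$ of the phase space $\Omega\times\mathbb R^n$. Let $\rho(x,\cdot)$ be the Gaussian density of $L_xb$ for $b\sim\mu$, and define

$$Tq(b)=\int_\Omega(wq)(x,L_xb)\,dx,\qquad T^*g(x,\xi)=(w\rho)(x,\xi)\,\mathbb E\big[g(b)\mid L_xb=\xi\big].$$

The conditional law is the usual Gaussian one. Then $\int q\,T^*g\,dx\,d\xi=\int g\,Tq\,d\mu$ for $q,g\ge0$. If $g$ is bounded and continuous, so is $T^*g$. The limiting error will be the solution of

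$$q=\frac1{1+\alpha\,T^*\big[(\tau+Tq)^{-1}\big]}. \tag{3}$$

This has the form of the equation for random matrices with independent entries and a variance profile [20], although each feature here contains only $p$ random numbers.

## 3. The high-frequency limit

In Sections 3.1 and 3.2, the features may be built from deterministic maps $z_\sigma$ that converge to $z$, with all derivatives, on compact sets. Throughout, $\sigma$ is large, and $C,c>0$ are constants independent of $\sigma$ that may change from line to line.

### 3.1. Estimates for a single feature

We use the van der Corput estimate [21, Ch. VIII, Prop. 5]. If $a$ is supported in a unit ball and $|\partial^\nu\Phi|\ge1$ on its support, with $|\nu|=m\ge1$, then $|\int ae^{it\Phi}|\le Ct^{-1/m}\|a\|_{C^1}$. The constant stays bounded while $\|\Phi\|_{C^{m+1}}$ does.

**Lemma 1 (Decay).** *Let $y:\mathbb R^n\to\mathbb R^d$ be analytic, with $1,y_1,\dots,y_d$ linearly independent, and let $y_\sigma\to y$ with all derivatives on compact sets. For $a\in C^1$ supported in a fixed ball and $|\theta|\ge1$,*

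$$\Big|\int a\,e^{2\pi i\theta\cdot y_\sigma}\Big|\le C|\theta|^{-c}\|a\|_{C^1}.$$

*For fixed $a\in L^1(\Omega)$, the integral tends to zero as $\sigma,|\theta|\to\infty$.*

*Proof.* For a unit vector $\theta$, the function $\theta\cdot y$ is analytic and nonconstant. At each point, some derivative of positive order is therefore nonzero. This persists for nearby points, nearby $\theta$ and large $\sigma$. Compactness, a partition of unity and the estimate above give the first claim. The second follows by density. ∎

**Lemma 2 (Moments).** *For $\|h\|\le1$, $m\ge0$, $0<\varepsilon<1$ and $b\sim\mu$,*

$$\sigma^n\,\mathbb E\,(1+|b|)^m|\langle v_b,h\rangle|^2\le C_m, \tag{4}$$

$$\sigma^n\,\mathbb E\,\mathbf 1_{|b|\notin[\varepsilon,1/\varepsilon]}|\langle v_b,h\rangle|^2\le C\varepsilon, \tag{5}$$

$$\sigma^n\,\mathbb E\,|\langle v_b,h\rangle|^4\le C\sigma^{-c}. \tag{6}$$

*Proof.* Let $\mu_s=\mathcal N(0,s^2I_p)$. The operator $\int e_be_b^*\,d\mu_s$ has kernel $\exp(-2\pi^2s^2\sigma^2|z_\sigma(x)-z_\sigma(y)|^2)$. By (b), $|z_\sigma(x)-z_\sigma(y)|\ge c|x-y|$ on $\Omega$, so Schur's test gives

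$$\sigma^n\int|\langle e_b,h\rangle|^2\,d\mu_s\le Cs^{-n}. \tag{7}$$

By (2), we may replace $v_b$ by $e_b$ at the cost of a polynomial weight in $b$. Every such weight is absorbed by $(1+|b|)^m\mu\le C_m\mu_2$. This proves (4).

For (5), use $\mathbf 1_{|b|>1/\varepsilon}\le\varepsilon|b|$ and $\mathbf 1_{|b|<\varepsilon}\,\mu\le\sqrt e\,\varepsilon^p\mu_\varepsilon$. The two parts contribute $C\varepsilon$ and $C\varepsilon^{p-n}$.

For (6) we use the large-values argument of Halász and Montgomery [22]. Fix a smooth, compactly supported $\chi\ge\mathbf 1_\Omega$. Put $r=\sigma^{-1+1/(2p)}$ and $\eta=\sigma^{-c'}$. By Lemma 1, for a small $c'\in(0,1/8)$ we have $|\int\chi\,\overline{e_b}\,e_{b'}|\le\eta^2/2$ whenever $|b-b'|\ge r$.

Suppose that $N$ points $b^{(i)}$ are $r$-separated and satisfy $|\langle e_{b^{(i)}},h\rangle|>\eta$. For suitable unimodular $\theta_i$,

$$N^2\eta^2\le\int\chi\Big|\sum_i\theta_ie_{b^{(i)}}\Big|^2\le CN+\tfrac12N^2\eta^2 .$$

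Hence $\{b:|\langle e_b,h\rangle|>\eta\}$ is covered by $C\eta^{-2}$ balls of radius $r$. Applying (7) outside this set gives

$$\sigma^n\int|\langle e_b,h\rangle|^4\,d\mu_2\le C\eta^2+C\eta^{-2}\sigma^{n-p+1/2}.$$

Since $p\ge n+1$, this proves (6). ∎

**Lemma 3 (Action on waves).** *For bounded continuous $g$, put $\Sigma_g=\sigma^n\mathbb E[g(b)v_bv_b^*]$. If $a\in L^2(\Omega)$ and the real phases $\phi_\sigma$ converge to $\phi$ in $C^1(\overline\Omega)$, then*

$$e^{-2\pi i\sigma\phi_\sigma}\,\Sigma_g\big(ae^{2\pi i\sigma\phi_\sigma}\big)\to(T^*g)(\cdot,\nabla\phi)\,a\quad\text{in }L^2(\Omega).$$

*Proof.* By (4) and the Gaussian decay of $\rho$, both $\|\Sigma_g\|$ and $\|T^*g\|_\infty$ are at most $C\sup_b|g(b)|/(1+|b|)$. We may therefore assume $g\in C_c^\infty$. Expanding by (2) reduces the claim to $\mathscr L=I$, and by density we may assume $a\in C_c(\Omega)$.

The function $G(y)=\mathbb E[g(b)e^{2\pi ib\cdot y}]$ is a Schwartz function, and the left side at $x$ equals

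$$\int G\big(\sigma[z_\sigma(x)-z_\sigma(x-s/\sigma)]\big)\,a(x-s/\sigma)\,e^{2\pi i\sigma[\phi_\sigma(x-s/\sigma)-\phi_\sigma(x)]}\,ds .$$

The integrand is bounded by $C(1+|s|)^{-n-1}$. The integral therefore converges boundedly to $a(x)\int G(L_x^\top s)e^{-2\pi is\cdot\nabla\phi(x)}ds$. Since $G(L_x^\top s)=\int T^*g(x,\xi)e^{2\pi is\cdot\xi}d\xi$, Fourier inversion finishes the proof. ∎

### 3.2. The lower-level problem

We use a variant of Thompson's metric [23]. For positive functions or positive invertible operators, let $d(X,Y)$ be the least $\delta\ge0$ with $(1+\delta)^{-1}Y\le X\le(1+\delta)Y$. Suppose a map $\Sigma$ satisfies $0\le\Sigma(X)\le M$, and that $X\le tY$ with $t\ge1$ implies $\Sigma(Y)\le t\Sigma(X)$. Put $\vartheta=M/(M+\tau)<1$. Since $\Sigma(X)\le\vartheta(\tau+\Sigma(X))$,

$$d\big((\tau+\Sigma(X))^{-1},(\tau+\Sigma(Y))^{-1}\big)\le\vartheta\,d(X,Y). \tag{8}$$

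**Lemma 4 (Fixed point).** *For $\tau>0$, Eq. (3) has a unique continuous solution $q_\tau$ on $\overline\Omega\times\mathbb R^n$ with values in $(0,1]$. It is even in $\xi$ and nondecreasing in $\tau$.*

*Proof.* For $r=q/\tau$, the equation reads $r=(\tau+\Sigma(r))^{-1}$ with $\Sigma(r)=\alpha T^*[(1+Tr)^{-1}]$. Inequality (8) applies with $M=\alpha\|w\rho\|_\infty$. On functions with values in $[(\tau+M)^{-1},\tau^{-1}]$, $d$ is equivalent to the uniform distance. Iteration from $q=1$ therefore converges to the unique solution. The iteration preserves evenness, and the right side of (3) is nondecreasing in both $q$ and $\tau$. ∎

**Theorem 1 (Limit of the lower-level error).** *Let Assumption 1 hold and fix $\tau>0$. Let $f=ae^{2\pi i\sigma\phi}$, with $a\in L^2(\Omega)$ and real $\phi\in C^1(\overline\Omega)$. Then $\|\mathbb E[Q_\tau]f-q_\tau(\cdot,\nabla\phi)f\|\to0$, and*

$$\mathcal E_\tau(f)\to\int_\Omega|a(x)|^2\,q_\tau(x,\nabla\phi(x))\,dx\quad\text{in probability.}$$

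*Proof.* We use the leave-one-out method [24]. Let $R_m=(\tau+\sum_{j\le m}V_{b_j}V_{b_j}^*)^{-1}$ for $m\le D$.

*Step 1: concentration.* Let $R'$ be $R_m$ with the term $V=V_{b_j}$ removed. It is independent of $b_j$ and distributed as $R_{m-1}$. Woodbury's identity gives

$$R'-R_m=R'V(I+V^*R'V)^{-1}V^*R',\qquad V^*R_m=(I+V^*R'V)^{-1}V^*R'. \tag{9}$$

By (4),

$$\|\mathbb ER_m-\mathbb ER_{m-1}\|\le C\sigma^{-n}. \tag{10}$$

Let $\mathbb E_j$ denote conditioning on $b_1,\dots,b_j$. For deterministic $h,h'$, the martingale differences of $\langle h,R_mh'\rangle$ are $d_j=(\mathbb E_j-\mathbb E_{j-1})\langle h,(R_m-R')h'\rangle$. By (9) and (6),

$$|\langle h,(R_m-R')h'\rangle|\le|V^*R'h|\,|V^*R'h'|,\qquad\sum_j\mathbb E_{j-1}|d_j|^2\le C\sigma^{-c}\|h\|^2\|h'\|^2. \tag{11}$$

The same bound holds for the variance of $\langle h,R_mh'\rangle$. It therefore suffices to prove the claim about the mean.

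*Step 2: an equation for the mean.* For $X\ge0$, define

$$\Sigma(X)=D\,\mathbb E\big[V_b(I+V_b^*XV_b)^{-1}V_b^*\big].$$

By (4), this map satisfies the hypotheses of (8). Now take $X=\mathbb ER_{D-1}$, $R'=R_{D-1}$ and $V=V_{b_D}$, and put

$$\Delta=(I+V^*R'V)^{-1}-(I+V^*XV)^{-1}.$$

Then $\|\Delta\|\le\|V^*(R'-X)V\|$, so Step 1 gives $\mathbb E[\|\Delta\|^2\mid b_D]\le C\sigma^{-c}(1+|b_D|)^{4k}$. Taking expectations in $(\tau+S)R_D=I$ and using (9),

$$I=\tau\,\mathbb ER_D+\Sigma(X)X+D\,\mathbb E[V\Delta V^*R'] .$$

For unit vectors $h,h'$, the Cauchy–Schwarz inequality and (4) give

$$D\,\mathbb E|\langle h,V\Delta V^*R'h'\rangle|\le\big(D\,\mathbb E\,|V^*h|^2\|\Delta\|^2\big)^{1/2}\big(D\,\mathbb E\,|V^*R'h'|^2\big)^{1/2}\le C\sigma^{-c}.$$

Together with (10), this shows $\|X-(\tau+\Sigma(X))^{-1}\|\to0$.

*Step 3: an explicit approximate solution.* Put $r=q_\tau/\tau$, $g=(1+Tr)^{-1}$ and $Y=(\tau+\alpha\Sigma_g)^{-1}$. Eq. (3) says $(\tau+\alpha T^*g)r=1$. Lemma 3, applied with amplitude $r(\cdot,\nabla\phi)a$, therefore gives

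$$\big\|Y(ae^{2\pi i\sigma\phi_\sigma})-r(\cdot,\nabla\phi)\,ae^{2\pi i\sigma\phi_\sigma}\big\|\to0 \tag{12}$$

for all $a$ and $\phi_\sigma\to\phi$ as in that lemma.

Let $b_\sigma\to b\ne0$, and apply (12) to $v_{\pm b_\sigma}=P(x,\pm L_xb)e_{\pm b_\sigma}+o(1)$. The diagonal entries of $V_{b_\sigma}^*YV_{b_\sigma}$ tend to $Tr(b)$. The off-diagonal entries tend to zero by Lemma 1. Thus $(I+V_b^*YV_b)^{-1}\to g(b)I$ uniformly on $\varepsilon\le|b|\le1/\varepsilon$.

Since $g$ is even, (4) and (5) give $\|\Sigma(Y)-\alpha\Sigma_g\|\to0$. Hence $\|Y-(\tau+\Sigma(Y))^{-1}\|\to0$.

*Step 4: stability.* By Steps 2 and 3, both $X$ and $Y$ lie between two fixed positive multiples of the identity. Inequality (8) gives

$$1+d(X,Y)\le(1+o(1))\big(1+\vartheta\,d(X,Y)\big).$$

Hence $\|X-Y\|\to0$, and (10) and (12) finish the proof. ∎

**Remark 1 (Curvature is necessary).** Let $p=n$, $\mathscr L=I$ and $f=1$. For any $N$ and $\varepsilon$, at least $N$ frequencies satisfy $|b_j|\le\varepsilon/\sigma$ with probability bounded away from zero. Averaging their cosines gives $\mathcal E_\tau(1)\le C\varepsilon^2+\tau/N$. So $\mathcal E_\tau(1)$ cannot converge in probability to a positive constant, and Theorem 1 fails for every flat embedding.

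### 3.3. The upper-level problem

Trained hidden weights depend on the frequencies, so Theorem 1 does not apply to them directly. The next result removes this restriction. It identifies the objective that the upper level faces once the coefficients are eliminated.

**Theorem 2 (Uniformity in the hidden weights).** *Let $\mathcal W$ be a compact set of weights of a fixed tanh architecture, such that every $z_\omega$ with $\omega\in\mathcal W$ satisfies Assumption 1. Fix $\tau>0$ and let $f=ae^{2\pi i\sigma\phi}$ with $a\in L^2(\Omega)$. Assume that $\phi$ is real analytic on $\mathbb R^n$ and is not an affine function of $z_\omega$ for any $\omega\in\mathcal W$. Let $E(\omega)$ be the limit in Theorem 1 for the map $z_\omega$. Then $E$ is continuous, and*

$$\sup_{\omega\in\mathcal W}\big|\mathcal E_\tau(f\mid\omega)-E(\omega)\big|\to0\quad\text{in probability.}$$

The condition on $\phi$ prevents training from turning a single feature into the target. It holds for every plane wave $\phi=\xi\cdot x$ with $\xi\neq0$, because $z_\omega$ is bounded.

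*Proof.* Theorem 1 gives $\mathbb E\,\mathcal E_\tau(f\mid\omega_\sigma)\to E(\omega)$ for every deterministic sequence $\omega_\sigma\to\omega$. A diagonal argument shows that $E$ is continuous. We claim that for all $\varepsilon,N>0$,

$$\sup_{\omega\in\mathcal W}\mathbb P\big(|\mathcal E_\tau(f\mid\omega)-E(\omega)|>\varepsilon\big)=O(\sigma^{-N}). \tag{13}$$

This implies the theorem. The event $\max_j|b_j|\le\log\sigma$ has probability $1-O(\sigma^{-N})$ for every $N$. On it, $\omega\mapsto\mathcal E_\tau(f\mid\omega)$ has Lipschitz constant at most $\sigma^{n+2}$. A union bound over a net of mesh $\sigma^{-n-3}$, which has polynomial size, then suffices.

By compactness, it is enough to prove (13) along a sequence $\omega_\sigma\to\omega$. We may redefine $v_b=0$ for $|b|>\log\sigma$. This preserves Lemma 2 and (9)–(11), and changes $\mathbb ER_D$ by $o(1)$. Below, $\lesssim$ hides constants and powers of $\log\sigma$, so that $\|v_b\|\lesssim1$.

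*Step 1: modifying the target.* Choose $\tilde a\in C_c^\infty(\Omega)$ close in $L^2$ to $q_\tau(\cdot,\nabla\phi)a/\tau$, and define the deterministic function

$$f'=(\mathbb ER_D)^{-1}\big(\tilde a\,e^{2\pi i\sigma\phi}\big).$$

The inverse is uniformly bounded, by Step 4 of the previous proof. By Theorem 1, we can choose $\tilde a$ so that $\limsup\|f'-f\|$ is as small as we wish. Since $\|Q_\tau\|\le1$, it suffices to prove that $\langle f',R_Df'\rangle$ concentrates about its mean at the rate in (13).

Apply Lemma 1 with $y=(z_\omega,\phi)$ and $\theta=\sigma(-b,1)$. With (2) and (10), it gives

$$\sup_b|\langle v_b,\mathbb E[R_m]f'\rangle|\lesssim\sigma^{-c}\quad\text{whenever }D-m\text{ is bounded}. \tag{14}$$

*Step 2: high moments.* Fix an integer $\ell\ge4$. Burkholder's inequality [25] states that

$$\mathbb E\Big|\sum_j d_j\Big|^\ell\le C_\ell\Big[\mathbb E\Big(\sum_j\mathbb E_{j-1}|d_j|^2\Big)^{\ell/2}+\sum_j\mathbb E|d_j|^\ell\Big].$$

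Let $b,b'\sim\mu$ be independent of each other and of the $b_j$. For deterministic $h$ with $\|h\|\lesssim1$, (11) gives

$$\mathbb E|\langle h,(R_m-\mathbb ER_m)f'\rangle|^\ell\lesssim\sigma^{-c\ell}+\sigma^n\,\mathbb E\big[|V_{b'}^*R_{m-1}h|^\ell\,|V_{b'}^*R_{m-1}f'|^\ell\big], \tag{15}$$

where $c$ does not depend on $\ell$.

Put $M_m=\sigma^n\mathbb E|V_b^*R_mf'|^\ell$. Take $h=v_{\pm b}$ in (15) and integrate against $\sigma^nd\mu(b)$. By (6), $\sigma^n\int|V_{b'}^*R_{m-1}v_b|^\ell d\mu(b)\lesssim\sigma^{-c}$. Adding the mean (14), we obtain

$$M_m\lesssim\sigma^{n-c\ell}+\sigma^{-c}M_{m-1}\quad\text{whenever }D-m\text{ is bounded}.$$

Iterating $\ell$ times and using the trivial bound $M_m\lesssim\sigma^n$ yields $M_{D-1}\lesssim\sigma^{n-c\ell}$. Finally, (15) with $h=f'$ gives

$$\mathbb E|\langle f',(R_D-\mathbb ER_D)f'\rangle|^\ell\lesssim\sigma^{n-c\ell}.$$

Markov's inequality with large $\ell$ proves (13). ∎

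### 3.4. Vanishing damping

From now on $z$ is fixed. By Lemma 4, $q_\tau$ decreases to a limit $q_0$ as $\tau\downarrow0$. We call

$$A_\alpha=\{(x,\xi)\in\Omega\times\mathbb R^n:q_0(x,\xi)=0\}$$

the *resolved region*. For a Borel set $A\subset\Omega\times\mathbb R^n$, define

$$K(A)=\{b:\iota(x,b)\in A\text{ for a.e. }x\},\qquad\mathcal C_\alpha(A)=|A|+\alpha\big(1-\mu(K(A))\big).$$

Thus $\mathcal C_\alpha$ charges for the volume of $A$ and for every feature that leaves $A$. Inclusions between subsets of phase space are understood up to null sets.

**Proposition 1 (Variational description).** *The set $A_\alpha$ is the largest minimizer of $\mathcal C_\alpha$, and $\min\mathcal C_\alpha=\int(1-q_0)$. In particular, $A_\alpha$ does not depend on $\mathscr L$. If $\alpha'>\alpha$, every minimizer of $\mathcal C_{\alpha'}$ contains $A_\alpha$.*

*Proof.* The argument is a continuous analogue of the zero-temperature limit for matchings [26]. Put $g_\tau=(\tau+Tq_\tau)^{-1}$ and

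$$d\pi_\tau=\alpha\,g_\tau(b)\,(wq_\tau)(\iota(x,b))\,dx\,d\mu(b). \tag{16}$$

The image of $\pi_\tau$ under $\iota$ has density $\alpha q_\tau T^*g_\tau=1-q_\tau$, and its $b$-marginal is at most $\alpha\mu$. Hence

$$\int_{A^c}(1-q_\tau)=\pi_\tau(\iota\notin A)\le\alpha\big(1-\mu(K(A))\big).$$

Letting $\tau\downarrow0$ gives

$$\int(1-q_0)+\int_Aq_0\le\mathcal C_\alpha(A). \tag{17}$$

Now $g_\tau$ increases to $g_0=1/Tq_0\in(0,\infty]$. By monotone convergence, $1-q_0=\alpha q_0T^*g_0$ outside $A_\alpha$. Since $w>0$ almost everywhere, Tonelli's theorem gives

$$\int_{A_\alpha^c}(1-q_0)=\alpha\,\mu(Tq_0>0)=\alpha\big(1-\mu(K(A_\alpha))\big).$$

So $\mathcal C_\alpha(A_\alpha)=\int(1-q_0)$. By (17), this is the minimum, and $q_0=0$ almost everywhere on every minimizer.

For the last claim, let $A'$ minimize $\mathcal C_{\alpha'}$, and put $\delta=\mu(K(A_\alpha)\setminus K(A'))$. Comparing $A_\alpha$ with $A_\alpha\cap A'$, and $A'$ with $A_\alpha\cup A'$, gives $\alpha'\delta\le|A_\alpha\setminus A'|\le\alpha\delta$. Hence $|A_\alpha\setminus A'|=0$. ∎

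We next show that the damping may vanish as $\sigma$ grows. For compact $K\subset\mathbb R^p$, define its *shadow* $\operatorname{Sh}K=\iota(\overline\Omega\times K)$.

**Lemma 5 (Compression).** *Assume only (a) and (b). For compact $K$ and $\varepsilon>0$, there is a subspace $W\subset L^2(\Omega)$ with $\dim W\le(|\operatorname{Sh}K|+\varepsilon)\sigma^n$ and $\operatorname{dist}(v_b,W)\le e^{-c\sigma}$ for all $b\in K$.*

*Proof.* Cover $\Omega$ by grid cubes $U$ of small side $\delta$, and choose $x_U\in U\cap\Omega$. Let $U'$ be the concentric cube of side $(1+\delta)\delta$, put $l=(1+2\delta)\delta$, and set

$$\chi(x)=\sigma^{n/2}\int_{U'}e^{-\pi\sigma(x-s)\cdot(x-s)}\,ds .$$

On $U$, the function $e_b$ and the $l\mathbb Z^n$-periodization of $\chi e_b$ agree up to $e^{-c\sigma}$, together with $k$ derivatives. The Fourier coefficients of the periodization are

$$l^{-n}\int\chi\,e_b\,e^{-2\pi i\sigma\xi\cdot x}\,dx,\qquad\xi\in(l\sigma)^{-1}\mathbb Z^n .$$

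Put $t=|L_{x_U}b-\xi|$. For $t>0$, shift the contour by $iy$, where $y=\delta(L_{x_U}b-\xi)/t$. By (a),

$$\operatorname{Im}\big[b\cdot z(x+iy)-\xi\cdot(x+iy)\big]\ge\delta t-C\delta|x-x_U|-C\delta^2 .$$

Also $|\chi(x+iy)|\le e^{\pi\sigma\delta^2}\chi(x)$ and $\int\chi\,e^{C\sigma\delta|x-x_U|}dx\le C'e^{C'\sigma\delta^2}$. The coefficient is therefore $O(e^{-2\pi\sigma\delta(t-C_0\delta)})$, with $C_0$ independent of $\delta$. The terms with $t>2C_0\delta$ sum to $O(e^{-c\sigma})$, again with $k$ derivatives.

Let $W$ be spanned by the functions $\mathbf 1_{U\cap\Omega}\,\mathscr Le^{2\pi i\sigma\xi\cdot x}$ with $\operatorname{dist}(\xi,L_{x_U}K)\le2C_0\delta$. Their number is at most $(1+2\delta)^n\sigma^n$ times the volume of the $C\delta$-neighbourhood of $\operatorname{Sh}K$. Since $\operatorname{Sh}K$ is compact, a small $\delta$ gives the claim. ∎

Call a sequence $\tau_\sigma\to0$ *admissible* if $\log(1/\tau_\sigma)=o(\sigma)$.

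**Theorem 3 (Resolved frequencies).** *Let Assumption 1 hold, let $\tau_\sigma$ be admissible, and let $f_\xi=ae^{2\pi i\sigma\xi\cdot x}$ with $a\in L^\infty(\Omega)$. For every bounded Borel set $B\subset\mathbb R^n$,*

$$\mathbb E\int_B\Big|\mathcal E_{\tau_\sigma}(f_\xi)-\int_\Omega|a(x)|^2q_0(x,\xi)\,dx\Big|\,d\xi\to0 .$$

*Proof.* For a finite-rank operator $H\ge0$, Plancherel's theorem gives

$$\int_{\mathbb R^n}\langle f_\xi,Hf_\xi\rangle\,d\xi\le\|a\|_\infty^2\,\sigma^{-n}\operatorname{tr}H, \tag{18}$$

with equality if $a=1$. Theorem 1 and Fatou's lemma therefore give, for fixed $\tau$,

$$\liminf\sigma^{-n}\,\mathbb E\operatorname{tr}(I-Q_\tau)\ge\int(1-q_\tau). \tag{19}$$

For an upper bound, choose a compact set $K$ of Lebesgue density points of $K(A_\alpha)$ with $\mu(K)\ge\mu(K(A_\alpha))-\varepsilon$. Let $A_{\alpha,x}$ be the section of $A_\alpha$ at $x$. For almost every $x$, Fubini's theorem gives $K(A_\alpha)\subset L_x^{-1}A_{\alpha,x}$ up to a null set. Since $L_x$ is surjective, every point of $L_xK$ is then a density point of $A_{\alpha,x}$. Hence $|\operatorname{Sh}K|\le|A_\alpha|$.

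Let $\Pi$ be the orthogonal projection onto the span of the space $W$ of Lemma 5 and all $v_{\pm b_j}$ with $\pm b_j\notin K$. Since $I-Q_{\tau_\sigma}$ is bounded by both $I$ and $S/\tau_\sigma$,

$$\operatorname{tr}(I-Q_{\tau_\sigma})\le\operatorname{rank}\Pi+2De^{-2c\sigma}/\tau_\sigma .$$

Taking expectations and then letting $\varepsilon\to0$,

$$\limsup\sigma^{-n}\,\mathbb E\operatorname{tr}(I-Q_{\tau_\sigma})\le\mathcal C_\alpha(A_\alpha)=\int(1-q_0).$$

Subtract (19) and apply (18) to $H=Q_\tau-Q_{\tau_\sigma}\ge0$. This gives

$$\limsup\ \mathbb E\int_B|\mathcal E_\tau(f_\xi)-\mathcal E_{\tau_\sigma}(f_\xi)|\,d\xi\le\|a\|_\infty^2\int(q_\tau-q_0).$$

The right side tends to zero with $\tau$, because $q_\tau-q_0\le1-q_0$ and $1-q_0$ is integrable. Theorem 1 and bounded convergence finish the proof. ∎

**Remark 2 (Boundary rows and collocation).** Adding $o(\sigma^n)$ homogeneous boundary rows, with any weights, changes $Q_{\tau_\sigma}$ by a positive operator of norm at most one and rank $o(\sigma^n)$. By (18), Theorem 3 is unchanged.

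Replacing the integral over $\Omega$ by $N_f$ independent uniform points changes the expected value in Theorem 1 by $O(D/N_f)$. Indeed, the sampled objective is unbiased and $\gamma$-strongly convex, and its gradient at the exact minimizer has mean square $O(1/N_f)$.

## 4. Resolution of particular latent maps

In this section $\Omega=(0,1)^n$, $\mathscr L=I$ and $f_\xi=e^{2\pi i\sigma\xi\cdot x}$.

### 4.1. Latent curves

Let $n=1$. For an origin-symmetric compact convex set $K\subset\mathbb R^p$, write $h_K(u)=\max_{b\in K}b\cdot u$. Then $\operatorname{Sh}K=\{|\xi|\le h_K(z'(x))\}$. Define

$$\Psi_\alpha(K)=\alpha\,\mu(K)-2\int_0^1h_K(z'(x))\,dx .$$

We use the Brascamp–Lieb–Luttinger inequality [27]. For nonnegative functions $g_i$ on $\mathbb R$ and vectors $u_i$, the integral $\int\prod_ig_i(u_i\cdot b)\,db$ does not decrease when each $g_i$ is replaced by its symmetric decreasing rearrangement.

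**Theorem 4 (Sharp cutoff and critical bandwidth).** *Let $n=1$ and let Assumption 1 hold.*

- *(i) $\Psi_\alpha$ has a largest maximizer $K_\alpha$, and $A_\alpha=\{(x,\xi):|\xi|\le h_{K_\alpha}(z'(x))\}$. The shadow of every maximizer minimizes $\mathcal C_\alpha$.*
- *(ii) The minimum $\alpha_c=\min_K|\operatorname{Sh}K|/\mu(K)$ over symmetric convex bodies is attained and positive. For $\alpha<\alpha_c$, the set $A_\alpha$ is null. For $\alpha\ge\alpha_c$, it contains $\Omega\times[-s_c,s_c]$, where $s_c>0$ does not depend on $\alpha$.*

*Proof.* (i) Write $A=A_\alpha$, with sections $A_x$, and put $A^*=\{|\xi|\le|A_x|/2\}$. By bounded convergence,

$$\mu(K(A))=\lim_{m\to\infty}\mathbb E\Big(\int_0^1\mathbf 1_{A_x}(z'(x)\cdot b)\,dx\Big)^m=\lim_{m\to\infty}\int_{\Omega^m}\mathbb E\prod_{i=1}^m\mathbf 1_{A_{x_i}}(z'(x_i)\cdot b)\,dx_1\cdots dx_m .$$

The Gaussian density is a product of symmetric decreasing functions of the coordinates. The rearrangement inequality therefore gives $\mu(K(A))\le\mu(K(A^*))$. So $A^*$ is a minimizer with the same volume as the largest one, and hence $A^*=A$.

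The set $K_\alpha=K(A^*)$ is closed, convex and symmetric. It is bounded, because $b\mapsto\int|z'\cdot b|$ is a norm by (c). Testing a countable dense subset of $K_\alpha$ shows that $\operatorname{Sh}K_\alpha\subset A^*$. For every competitor $K$,

$$\alpha-\Psi_\alpha(K)\ge\mathcal C_\alpha(\operatorname{Sh}K)\ge\mathcal C_\alpha(A^*)\ge\alpha-\Psi_\alpha(K_\alpha).$$

Thus $K_\alpha$ is a maximizer, and taking $K=K_\alpha$ gives $\operatorname{Sh}K_\alpha=A^*$. For any maximizer $K$, the shadow minimizes $\mathcal C_\alpha$. It therefore lies in $A^*$, which gives $K\subset K_\alpha$.

(ii) We have $|\operatorname{Sh}K|\ge c\operatorname{diam}K$ and $\mu(K)\le\min\{1,C(\operatorname{diam}K)^p\}$, with $p\ge2$. Along a minimizing sequence, the diameter is therefore bounded above and below, and $\mu(K)$ is bounded below. Blaschke's selection theorem gives a minimizer, and it contains a ball about the origin.

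For $\alpha<\alpha_c$, every $K\neq\{0\}$ has $\Psi_\alpha(K)<0$. For $\alpha=\alpha_c$, the minimizer just found maximizes $\Psi_\alpha$, so $A_{\alpha_c}$ contains a band. Proposition 1 extends this to larger $\alpha$. ∎

Formally, stationarity of $\Psi_\alpha$ says that the Gaussian surface area measure of $K_\alpha$ is proportional to the symmetrized distribution of the unit tangent of the curve. This is an instance of the Gaussian Minkowski problem [28]. We do not use this connection below.

### 4.2. Trigonometric curves and products

Let $\zeta_m:[0,1]\to\mathbb R^{2m}$ be a unit-speed curve with

$$\zeta_m'(x)=m^{-1/2}\big(\cos\pi lx,\ \sin\pi lx\big)_{l=1,3,\dots,2m-1}.$$

It satisfies Assumption 1, and $\zeta_1$ is a half circle. Put $Z(b)=\max_x|b\cdot\zeta_m'(x)|$ and $H_m(s)=\mu(Z\le s)$.

**Proposition 2 (Explicit cutoff).** *For $z=\zeta_m$, we have $A_\alpha=\Omega\times[-s_\alpha,s_\alpha]$, where $s_\alpha$ is the largest maximizer of $\alpha H_m(s)-2s$ over $s\ge0$. For every $\varepsilon>0$, there are $m$ and $\alpha$ with $\alpha/(2s_\alpha)\le1+\varepsilon$.*

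*Proof.* There are rotations $O_u$ with $\zeta_m'(x+u)=O_u\zeta_m'(x)$, and $O_1=-I$. Hence $\Psi_\alpha(O_uK)=\Psi_\alpha(K)$, and the largest maximizer is invariant. So $h_{K_\alpha}(\zeta_m')$ is a constant $s_\alpha$, and $K_\alpha=\{Z\le s_\alpha\}$. Since $\Psi_\alpha(\{Z\le s\})=\alpha H_m(s)-2s$, the first claim follows.

The vectors $\zeta_m'(j/2m)$, $0\le j<2m$, are orthonormal, so $\bar Z=\mathbb EZ\to\infty$ as $m\to\infty$. Since $Z$ is 1-Lipschitz, the Gaussian Poincaré inequality gives $\operatorname{Var}Z\le1$.

Take $\alpha=2(1+2\delta)\bar Z$. At $s=(1+\delta)\bar Z$, the objective equals $(2\delta-o(1))\bar Z$. For $s\le(1-\delta)\bar Z$, it is at most $o(\bar Z)$. Thus $\alpha/(2s_\alpha)\le(1+2\delta)/(1-\delta)$ for large $m$. ∎

**Lemma 6 (Products).** *Let a curve $\zeta$ satisfy Assumption 1 and have resolved region $A_\alpha$. Then the resolved region $A$ of $z(x)=(\zeta(x_1),\dots,\zeta(x_n))$ at parameter $\alpha^n$ contains $A^0=(A_\alpha)^n$.*

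*Proof.* Restrict the measure (16) for $\zeta$ to $b\in K(A_\alpha)$. Its image under $\iota$ is at most Lebesgue measure on $A_\alpha$, and its mass tends to $|A_\alpha|$ as $\tau\downarrow0$ by Proposition 1. Its $n$-fold product $\pi$ has $b$-marginal at most $\alpha^n\mu$, concentrated on $K(A^0)$. Therefore

$$|A^0\setminus A|-o(1)\le\pi(\iota\notin A)\le\alpha^n\mu\big(K(A^0)\setminus K(A)\big).$$

It follows that $\mathcal C_{\alpha^n}(A\cup A^0)\le\mathcal C_{\alpha^n}(A)$. Since $A$ is the largest minimizer, $A^0\subset A$. ∎

### 4.3. Comparison with Fourier features of the input

Let $F=s\sigma$. We say that the basis *resolves the band* $[-F,F]^n$ if

$$\mathbb E\int_{[-s,s]^n}\mathcal E_{\tau_\sigma}(f_\xi)\,d\xi\to0$$

for some admissible $\tau_\sigma$. Equivalently, the mean square error over the band tends to zero with coefficients of norm $e^{o(\sigma)}$. By Theorem 3, a curved map resolves the band exactly when $\Omega\times[-s,s]^n\subset A_\alpha$.

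The Nyquist number of coefficients is $(2F)^n$, so the *oversampling factor* is

$$\varrho=\lim\frac{2D}{(2F)^n}=\frac{\alpha}{(2s)^n}.$$

**Theorem 5 (Nyquist rate).** *Let $n\ge1$.*

- *(i) If any latent map resolves the band, then $\varrho\ge1$.*
- *(ii) If an injective affine map resolves the band, then $\varrho\ge(\pi e/2)^{n/2}$, whatever the value of $s$.*
- *(iii) For every $\varepsilon>0$, there are $\alpha$, $s$ and a tanh network with two hidden layers, all independent of $F$, such that the band is resolved with $\varrho\le1+\varepsilon$.*

*Proof.* (i) We count dimensions, following Landau [29]. Let $\Pi$ be a random orthogonal projection. By (18),

$$\mathbb E\int_B\|f_\xi-\Pi f_\xi\|^2d\xi\to0\quad\Longrightarrow\quad\liminf\sigma^{-n}\,\mathbb E\operatorname{rank}\Pi\ge|B|. \tag{20}$$

Projecting onto the span of the features gives $\alpha\ge(2s)^n$.

(ii) Up to unimodular constants, the features are $f_{\pm\xi_j}$, where $\xi_j\sim\mathcal N(0,G)$ has a density $\rho$. Take an open ball $U\subset[-s,s]^n$ and a large closed cube $B\supset U$. Apply Lemma 5 to the identity map and $K=B\setminus U$. Let $\Pi$ project onto the span of $W$ and the features with frequency outside $K$.

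Every feature, and every $f_\xi$ with $\xi\in K$, is within $e^{-c\sigma}$ of the range of $\Pi$. The waves with $\xi\in U$ are approximated by the features with subexponential coefficients. Hence (20) applies on $B$ and gives

$$|B|\le|K|+\varepsilon+\alpha\int_{K^c}\rho .$$

Letting $\varepsilon\to0$ and $B\uparrow\mathbb R^n$ gives $|U|\le\alpha\int_U\rho$. Thus $\alpha\rho\ge1$ on $[-s,s]^n$.

By averaging, some corner $\xi$ of this cube satisfies $\xi^\top G^{-1}\xi\ge s^2\operatorname{tr}G^{-1}$. If $\lambda_i$ are the eigenvalues of $G$, then

$$1\le\alpha\prod_{i=1}^n(2\pi\lambda_i)^{-1/2}e^{-s^2/(2\lambda_i)}\le\alpha\,(2\pi es^2)^{-n/2},$$

which is the claim.

(iii) Take $m$ and $\alpha$ from Proposition 2, and take $\alpha'$ slightly larger than $\alpha$. Networks $y$ with one tanh layer and an affine output are dense in $C^1([0,1];\mathbb R^{2m})$ [30], and $\eta^{-1}\tanh(\eta y)\to y$ in $C^1$ as $\eta\to0$. So there are curves $\zeta^{(i)}\to\zeta_m$ in $C^1$, each a scalar multiple of a latent map with two tanh layers. They satisfy Assumption 1 for large $i$.

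Let $K_i$ be the largest maximizer of $\Psi_{\alpha'}$ for $\zeta^{(i)}$. Since $\Psi_{\alpha'}(K_i)\ge0$, we have $2\int|b\cdot\zeta^{(i)\prime}|\le\alpha'$ on $K_i$, so these sets are uniformly bounded. The functional $\Psi_{\alpha'}$ is jointly continuous in the convex set and the curve. Hence every Hausdorff limit point $K$ of the $K_i$ is a maximizer for $\zeta_m$.

By Theorem 4(i) and Proposition 1, $h_K(\zeta_m')\ge s_\alpha$ on $[0,1]$. Consequently, for any $s<s_\alpha$ and large $i$, the resolved region of $\zeta^{(i)}$ at $\alpha'$ contains $(0,1)\times[-s,s]$.

By Lemma 6, the $n$-fold product resolves $[-F,F]^n$ with $\varrho=(\alpha'/2s)^n$, which can be made arbitrarily close to one. The product is a scalar multiple of a block-diagonal network with two hidden layers. Absorbing the scalar into $\sigma$ changes neither the features nor $\varrho$. ∎

Table 1 summarizes the comparison. Frequencies placed on a grid also attain the Nyquist rate. Theorem 5 shows that the latent map alone can approach it while the frequencies remain independent and Gaussian.

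**Table 1.** Oversampling factor for resolving $[-F,F]^n$. The second row follows from Appendix A and Lemma 6.

| Latent map | $n=1$ | $n=2$ | $n=3$ |
|---|---|---|---|
| Affine (necessary) | 2.06 | 4.26 | 8.82 |
| Product of half circles (sufficient) | 1.40 | 1.96 | 2.74 |
| Two suitable tanh layers (sufficient) | $1+\varepsilon$ | $1+\varepsilon$ | $1+\varepsilon$ |

**Remark 3 (Relation to kernel formulas).** The unit segment and all the curves $\zeta_m$ have the same local kernel, since $\rho$ is the standard normal density for each. Formally, a scalar effective ridge [16, 17] would assign all of them the error profile $\kappa/(\kappa+\alpha\rho)$ with $\kappa>0$, which never vanishes. Theorem 3 and Proposition 2 show that this prediction fails here.

## 5. Conclusion and future work

For a curved latent map, the high-frequency error of Fourier-enhanced features is given by Eq. (3). The equation involves the whole path of each feature through phase space, which the local kernel does not record. It yields a sharp frequency cutoff and a critical bandwidth in one dimension. It also shows that hidden layers can remove the oversampling cost of Gaussian frequencies in every dimension.

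Several questions remain open. The results are asymptotic and give no rate inside the resolved region. Uniformity in trained weights is proved for fixed $\tau$, while vanishing damping is treated for a fixed map and on average over the target frequency. Inhomogeneous boundary data, and linearizations of nonlinear PDEs about oscillating states, are not covered. Finally, we do not show that alternating training finds the maps of Theorem 5. The limit objective $E(\omega)$ of Theorem 2 offers a deterministic setting in which to study that question.

## Appendix A. Worked example: the half circle

For $m=1$ we have $Z(b)=|b|$ and $H_1(s)=1-e^{-s^2/2}$. By Proposition 2, $\alpha_c=\min_{s>0}2s/H_1(s)$. The minimum is attained at the positive root $s_c$ of $e^{s^2/2}=1+s^2$, so

$$s_c\approx1.585,\qquad\alpha_c\approx4.432,\qquad\frac{\alpha_c}{2s_c}=1+\frac1{s_c^2}\approx1.398 .$$

For $\alpha\ge\alpha_c$, the cutoff $s_\alpha$ is the larger root of $\alpha se^{-s^2/2}=2$. The highest resolved frequency is

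$$F=\sigma s_\alpha\sim D\,s_\alpha^2\,e^{-s_\alpha^2/2}.$$

Since $s_c^2>2$, the ratio $F/D$ increases with $\sigma/D$ up to the critical bandwidth $\sigma\approx0.451D$, where $F\approx0.715D$. For any larger ratio $\sigma/D$, no band $[-s\sigma,s\sigma]$ is resolved. The best bandwidth is therefore the last one before the resolved region disappears. By Theorem 5(ii), a straight segment resolves at most $F\approx0.484D$.
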